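# Approximating the Optimal Precision of Sparse Linear Explanations for Neural Networks Is $\Sigma_2^p$-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Koriche, Lagniez and Tran explain a prediction by a sparse linear function, whose precision error is measured on the hyperplane it defines. They compute such explanations by sampling and Mixed Integer Programming (MIP), and note that the hardness of exact optimization leaves room for additive approximations. We show how little room there is. For ReLU networks and neighborhood distributions with any fixed positive rational spread, it is $\Sigma_2^p$-hard to decide whether some $k$-sparse explanation has error $o(1)$ or every explanation with $k+k^{1-\eta}$ features has error $1-o(1)$. Here $\eta>0$ is any constant and $k$ is part of the input. Hence, unless the polynomial hierarchy collapses, polynomially many samples and exact MIP calls give no nontrivial additive guarantee within that budget. The exponent is optimal: for nonzero predictions, $O(k)$ extra features allow any constant accuracy. Under the uniform distribution, the same resources reach additive accuracy $\delta$ on nonzero predictions with $O(\log(1/\delta))$ extra features, and this order is necessary unless the hierarchy collapses. Subset explanations need no extra features in either setting.

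## 1 INTRODUCTION

Formal explainability seeks explanations of predictions that come with mathematical guarantees. A standard example is a small set of features whose values make the prediction very likely [Wäldchen et al., 2021]. Koriche et al. [2025, 2026] carry this idea over to regression by replacing feature sets with sparse linear functions. Given a model $f$, an instance $x$ and a budget $k$, their task is to

$$
\begin{array}{ll}
\text{minimize} & \mathbb E_z\big[\,|f(z)-f(x)| \;\big|\; w\cdot z=w\cdot x\,\big]\\
\text{subject to} & w\cdot x=f(x)\ \text{ and }\ \|w\|_0\le k .
\end{array}
\tag{P}
$$

The objective is called the *precision error*. The point $z$ is drawn from a distribution whose concentration around $x$ is set by a *spread* $\sigma\ge0$. The value $\sigma=0$ gives the uniform distribution, and the main experiments of Koriche et al. [2025] use $\sigma=1$.

Solving (P) exactly is $\mathsf{NP}^{\mathsf{PP}}$-hard. Koriche et al. handle the counting by sampling a surrogate objective, and the search by a MIP solver. Their guarantees refer to the optimum of the surrogate. They also observe that exact hardness does not exclude additive guarantees on the size and precision of optimal explanations.

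For feature subsets, this hope is justified. The exact problem is again $\mathsf{NP}^{\mathsf{PP}}$-hard, yet one polynomial sample estimates the errors of all subsets, and a solver then finds a subset within $\delta$ of the best. So it is natural to ask: *can sampling and a solver also find a nearly optimal linear explanation, and how many extra features does that take?*

We model such methods as randomized polynomial-time algorithms with an $\mathsf{NP}$ oracle and full access to the network computing $f$. Table 1 summarizes the answer.

| Spread | Extra features that do not suffice | Extra features that suffice |
|---|---|---|
| $\sigma=0$ | $\frac1{13}\log_2(1/\delta)$ | $(1+o(1))\log_2(1/\delta)$ |
| constant $\sigma>0$ | $k^{1-\eta}$, for all fixed $\eta>0$ and $\delta<1$ | $O(k+\log(1/\delta))$ |
| $\sigma\ge\ln k$ | – | $0$ |

*Table 1: Worst-case cost of coming within $\delta$ of the optimum of (P), for rational $\sigma$. The lower bounds assume that the polynomial hierarchy does not collapse. The upper bounds assume $f(x)\neq0$.*

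In Section 4, we construct sets of hypercube vertices whose affine hull contains a further vertex exactly when a given formula is satisfiable. A hyperplane through the given vertices cannot avoid the hidden ones.

In Section 5, we prove the main result: it is $\Sigma_2^p$-hard to distinguish error $o(1)$ with $k$ features from error $1-o(1)$ with $k+k^{1-\eta}$ features. This holds for spreads ranging from any positive constant up to $(1-\eta)\ln k$. The key step is an entropy lemma showing that hidden vertices vastly outnumber the given ones on any hyperplane that contains enough of a product set.

In Section 6, we prove the logarithmic lower bound for the uniform distribution. Section 7 gives the short algorithms behind the last column of Table 1.

## 2 RELATED WORK

The closest work is that of Koriche et al. [2025] and its extended version [Koriche et al., 2026]. Both relate precision to the *fidelity error* $\mathbb E[(w\cdot z-f(z))^2]$. The first bounds the precision error by the square root of the fidelity error. The second uses a quadratic loss and has a factor $(1+e^{-\sigma})^k$.

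Some such factor is needed. Take $\sigma=0$ and $x=\mathbf 1$, and let $w\cdot z$ be the average of the first $k$ of the $d$ features. Let $f(z)=w\cdot z$, except that $f$ vanishes on the points $z\ne x$ that agree with $x$ on those features. The fidelity error is at most $2^{-k}$, while the precision error is $1-2^{k-d}$. The factor $(1+e^{-\sigma})^k$ is bounded when $\sigma\ge\ln k$. Our main theorem shows that, for positive spreads below this range, no other surrogate lets a solver approach the optimal precision.

For subset explanations, Wäldchen et al. [2021] prove $\mathsf{NP}^{\mathsf{PP}}$-hardness of the exact problem and $\mathsf{NP}$-hardness of approximating the size. Kozachinskiy [2023] obtains inapproximability for decision trees, and Barceló et al. [2020] prove $\Sigma_2^p$-hardness for networks at zero error. These results do not obstruct additive approximation with an $\mathsf{NP}$ oracle, which is possible for subsets. Using $\Sigma_2^p$-hardness to rule out compact MIP formulations is standard [Woeginger, 2021].

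Our proofs borrow several ideas. We start from the coloring gap of Feige and Kilian [1998], derandomized by Zuckerman [2007]. Section 4 uses a cover-free family in the sense of Kautz and Singleton [1964], and orders with short common subsequences, as studied by Beame et al. [2009]. A related hard problem is to decide whether a polyhedron has a vertex outside a given list (see Angulo et al. [2015]). Section 5 combines two familiar principles. Conditioning on an event that is not too rare leaves most coordinates nearly uniform [Raz, 1998], and small entropy growth under addition yields approximate translation invariance [Kaimanovich and Vershik, 1983]. The complexity results that we use are stated in Appendix A.

**Notation.** We write $[d]=\{1,\dots,d\}$, and $u_S$ for the restriction of $u$ to $S$. A *vertex* is a vector with entries in $\{0,1\}$, and $|u|$ is its Hamming weight. The affine hull of $V$ is $\operatorname{aff}(V)$. The independence and chromatic numbers of a graph $G$ are $\alpha(G)$ and $\chi(G)$. Entropy $H$ is measured in nats.

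## 3 PROBLEM FORMULATION

A model is a function $f:\{\pm1\}^d\to[-1,1]$, given as a network of linear and ReLU gates with rational weights and biases in $[-1,1]$. Boolean circuits translate into such networks in polynomial time, using $\neg a=1-a$ and $a\wedge b=\max\{0,a+b-1\}$.

Fix the instance $x$. We identify $z$ with the vertex $u\in\{0,1\}^d$ that marks the features where $z$ differs from $x$, so that $x$ itself is $u=0$. Put $\lambda=e^{-\sigma}$, and call $\lambda^{|u|}$ the *mass* of $u$. The distribution with spread $\sigma$ draws $u$ with probability proportional to its mass. Equivalently, the $u_j$ are independent, and each equals $1$ with probability $\lambda/(1+\lambda)$.

An *explanation* is a vector $w$ with $w\cdot x=f(x)$. Its *section* $E_w$ is the event $w\cdot z=w\cdot x$, that is, $\sum_j w_jx_ju_j=0$. We write

$$
\mathsf P(w)=\mathbb E\big[\,|f(z)-f(x)|\;\big|\;E_w\big],\qquad
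\operatorname{opt}(k)=\min\{\mathsf P(w): w\cdot x=f(x),\ \|w\|_0\le k\}.
$$

We study the following promise problem.

**Instance:** A model $f$, an instance $x$, a budget $k$, a slack $s$, and thresholds $\epsilon_1<\epsilon_2$.

**Question:** Is $\operatorname{opt}(k)\le\epsilon_1$, or is $\operatorname{opt}(k+s)\ge\epsilon_2$?

An *oracle explainer* is a randomized algorithm with an $\mathsf{NP}$ oracle that receives $(f,x,k,\delta)$ and runs in time polynomial in the input size and $1/\delta$. It *has slack $s$ at accuracy $\delta$* if, with probability at least $2/3$, it returns an explanation satisfying

$$\|w\|_0\le k+s\quad\text{and}\quad \mathsf P(w)\le\operatorname{opt}(k)+\delta .$$

This covers methods that draw polynomially many samples and solve polynomially many linear or quadratic mixed integer programs of polynomial size [Del Pia et al., 2017].

Our hard models take values in $\{0,1\}$ and have $f(x)=1$, so that $\mathsf P(w)=\mathbb P[f=0\mid E_w]$. Passing to $2f-1$, the lower bounds also apply to classifiers and to the normalized quadratic loss of Koriche et al. [2026].

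The first lemma lets us specify explanations by subspaces.

**Lemma 1.** Suppose $f(x)\ne0$. Let $S\subseteq[d]$, and let $\Lambda\subseteq\mathbb R^S$ be a rational linear subspace with $\mathbf 1\notin\Lambda$. Then some explanation supported in $S$ has section $\{u:u_S\in\Lambda\}$. It can be computed in polynomial time from a basis of $\Lambda$.

*Proof.* Write $\Lambda$ as the kernel of an integer matrix with rows $A_i$. Take an integer $B>2\max_i\|A_i\|_1$, and put $c=\sum_iB^iA_i$. A vertex $v$ satisfies $c\cdot v=0$ exactly when $A_i\cdot v=0$ for all $i$. In particular, $c\cdot\mathbf 1\neq0$. Set $w_j=f(x)x_jc_j/(c\cdot\mathbf 1)$ for $j\in S$, and $w_j=0$ elsewhere. □

## 4 HIDING VERTICES IN AN AFFINE HULL

For a sufficiently large prime $q$, put

$$n=q^3,\qquad N=q^6,\qquad R=\lceil 3N^{11/12}\rceil,\qquad K=\lfloor n^{1/30}\rfloor .$$

**Lemma 2.** From a graph $G$ on $[n]$, one can construct in polynomial time a set $V\subseteq\{0,1\}^{2\rho}$ of $N$ linearly independent vertices of Hamming weight $\rho$, where $\rho\ge N$ depends only on $q$, with the following properties.

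1. If $\alpha(G)\le K$, then every vertex in $\operatorname{aff}(V)$ belongs to $V$.
2. If $\chi(G)\le K$, then for every $Y\subseteq V$ with $|Y|\ge R$ there is a vertex $v^*\notin V$ of the form
$$v^*=v_0+\sum_{i=1}^{n}(v_i-v_i'),\qquad v_0,v_i,v_i'\in Y. \tag{1}$$

*Proof.* **Construction.** Let $I=[n]\times\mathbb F_q\times\mathbb F_q^2$, so that $|I|=N$. For each $\pi\in\mathbb F_q$, order the points $y\in\mathbb F_q^2$ by the value $\ell_\pi(y)=y_1+\pi y_2\in\{0,\dots,q-1\}$, breaking ties lexicographically. The *chain* $(i,\pi)$ is the set $\{(i,\pi,y):y\in\mathbb F_q^2\}$ with this order. Two distinct chains $(i,\pi)$ and $(i',\pi')$ *conflict* if $i=i'$ or $ii'$ is an edge of $G$. Let $\mathcal P$ consist of the first $K\lceil\log_2n\rceil$ primes.

We list the following subsets of $I$, called *tests*, with repetitions allowed.

- **(T1)** Each nonempty prefix of each chain.
- **(T2)** For each pair of prefixes of distinct chains, their union if the chains conflict, and the empty set otherwise.
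- **(T3)** For each $p\in\mathcal P$, residue $b$ modulo $p$, and $y\in\mathbb F_q^2$, the set $\{(i,\pi,y): i\equiv b \pmod p,\ \pi\in\mathbb F_q\}$.
- **(T4)** The complement of each test above.

Let $2\rho$ be the length of the list. For $\iota\in I$, let $v_\iota$ record which tests contain $\iota$, and put $V=\{v_\iota:\iota\in I\}$. These vectors have Hamming weight $\rho$ by (T4), and are linearly independent by (T1).

For $c\in\mathbb R^I$, write $c(X)=\sum_{\iota\in X}c_\iota$. If $c(I)=1$, then $\sum_\iota c_\iota v_\iota$ is a vertex exactly when $c(X)\in\{0,1\}$ for every test $X$ of types (T1)–(T3).

**Property 1.** Let $c$ satisfy these conditions. Call a chain *active* if $c$ does not vanish on it. By (T1), each active chain has a prefix with sum $1$. By (T2), no two active chains conflict. Their indices $i$ are therefore distinct and form an independent set, so there are at most $K$ of them.

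Fix an active chain $(i,\pi)$. For each other active index $i'$, the difference $i-i'$ has at most $\log_2n$ prime divisors. Hence some $p\in\mathcal P$ divides none of these differences. The test (T3) for $p$, the residue of $i$, and $y$ then has sum $c_{(i,\pi,y)}$. Thus all entries of $c$ lie in $\{0,1\}$. Since $c(I)=1$, the vector $c$ is a unit vector.

**Property 2.** Regard $Y$ as a subset of $I$. Call $i$ *rich* if more than $2q^{5/2}$ elements of $Y$ have first coordinate $i$. We have $|Y|\ge3nq^{5/2}$, and each $i$ accounts for at most $q^3$ elements. So at least $q^{5/2}$ indices are rich.

Fix a rich $i$, and let $Y_\pi=\{y:(i,\pi,y)\in Y\}$. We claim that there are $\pi\neq\pi'$ and $y,y'\in Y_\pi\cap Y_{\pi'}$ such that $y$ precedes $y'$ in the order of $\pi$ and follows it in the order of $\pi'$.

Suppose not. Then, for all $\pi\ne\pi'$, both $\ell_\pi$ and $\ell_{\pi'}$ are nondecreasing along the common order of $Y_\pi\cap Y_{\pi'}$. The pair $(\ell_\pi,\ell_{\pi'})$ is injective, so the integer sum of the two values strictly increases. This gives $|Y_\pi\cap Y_{\pi'}|\le2q$. By the Cauchy–Schwarz inequality,

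$$\Big(\sum_\pi|Y_\pi|\Big)^2\le q^2\sum_{\pi,\pi'}|Y_\pi\cap Y_{\pi'}|\le q^2(q^3+2q^3)=3q^5 .$$

This contradicts richness and proves the claim.

Using the unit vectors $e_\iota$ of $\mathbb R^I$, define two *moves*

$$m_i^+=e_{(i,\pi,y)}-e_{(i,\pi,y')},\qquad m_i^-=e_{(i,\pi',y')}-e_{(i,\pi',y)} .$$

Each move lies on one chain, has total sum $0$, and has all prefix sums in $\{0,1\}$. Since the tests (T3) ignore $\pi$, the sums of the two moves on these tests form opposite vectors $\pm\tau_i\in\{0,\pm1\}^D$. Here

$$D=q^2\sum_{p\in\mathcal P}p=O(q^{2.2}\log^3q).$$

As $\chi(G)\le K\le q^{0.1}$, there is an independent set $J$ of at least $q^{2.4}$ rich indices. Choose $i_0\in J$, and an element $\iota_0\in Y$ with first coordinate $i_0$. For large $q$ we have $2^{|J|-1}>(2n+1)^D$. Two distinct subsets of $J\setminus\{i_0\}$ therefore have the same sum of vectors $\tau_i$. Removing their intersection leaves disjoint sets $J^+$ and $J^-$ with equal sums, not both empty. Put

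$$c=e_{\iota_0}+\sum_{i\in J^+}m_i^++\sum_{i\in J^-}m_i^- .$$

The terms lie on distinct chains, no two of which conflict, so $c$ passes (T1) and (T2). The moves cancel on (T3), so $c$ passes these tests too. Finally, $c(I)=1$ and $c$ is not a unit vector. By linear independence, $\sum_\iota c_\iota v_\iota$ is a vertex outside $V$. Padding with zero differences puts it in the form (1). □

Both reductions start from the $\Sigma_2^p$-complete problem of deciding a formula $\Phi=\exists a\in\{0,1\}^\nu\,\forall b\ \varphi(a,b)$, where $\nu\geq 1$. Call $a$ a *witness* if $\forall b\,\varphi(a,b)$ holds.

**Lemma 3.** Given $\Phi$, one can choose a prime $q\ge\nu$, polynomially bounded and larger than any prescribed constant, and a polynomial-time map $a\mapsto V_a$ to sets as in Lemma 2. If $a$ is a witness, then $V_a$ satisfies the conclusion of Property 1. Otherwise it satisfies the conclusion of Property 2.

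*Proof.* Apply Theorem 4 of Appendix A to $\neg\varphi(a,\cdot)$ with $\varepsilon=1/60$. Choose $q$ so that $n=q^3$ bounds the order of the resulting graph for every $a$. Take the first OR-power of this graph with at least $n$ nodes, where two tuples are adjacent if they are adjacent in some coordinate. It has at most $n^2$ nodes. Keep an induced subgraph on $n$ of them.

The $r$-th OR-power has independence number at most $\alpha^r$ and chromatic number at most $\chi^r$. The subgraph therefore has $\alpha\le n^{1/30}$ if $a$ is a witness, and $\chi\le n^{1/30}$ otherwise. Apply Lemma 2. □

## 5 DEALING WITH NEIGHBORHOOD DISTRIBUTIONS

Our model will accept a product set $V_a^M$. An explanation could try to avoid the hidden vertices by covering only part of this set. The next lemma shows that this fails even when the part is exponentially small, whatever the coefficients of the hyperplane.

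**Lemma 4.** Let $V$ be a set of $N$ points in a real vector space. Suppose that $v^*=v_0+\sum_{i=1}^L(v_i-v_i')$ lies outside $V$, where $v_0,v_i,v_i'\in V$. Put $\theta=(8LN)^{-4}$, and let $M\ge2L$. Consider an equation

$$h_1(y_1)+\dots+h_M(y_M)=\zeta_0$$

with linear functionals $h_j$. Let $Y$ be its set of solutions in $V^M$. Let $Y^*$ be its set of solutions with one component equal to $v^*$ and all others in $V$. If $|Y|\ge e^{-\theta M}N^M$, then

$$|Y^*|\ge\frac{M}{4N}\,|Y| .$$

*Proof.* We will replace a component $v_0$ by $v^*$, and compensate for each difference $v_i-v_i'$ within a separate block of components.

For $B\subseteq[M]$, put $h_B(y)=\sum_{j\in B}h_j(y_j)$. Let $\mu_B(\zeta)$ be the number of points of $V^B$ with $h_B=\zeta$. For $j\notin B$, call $\zeta$ *balanced* for $(j,B)$ if

$$\min_{v\in V}\mu_B(\zeta-h_j(v))\ \ge\ \Big(1-\frac1{2L}\Big)\max_{v\in V}\mu_B(\zeta-h_j(v)).$$

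Let $y$ be uniform on $Y$. Every $A\subseteq[M]$ satisfies $H(y_A\mid y_{[M]\setminus A})\ge|A|\ln N-\theta M$. By subadditivity, for every function $Z$ of $y_{[M]\setminus A}$,

$$\sum_{j\in A}\big(\ln N-H(y_j\mid Z)\big)\le\theta M. \tag{2}$$

Put $b=\lfloor M/(2L)\rfloor$. Independently of $y$, draw $(j,B)$ uniformly among the pairs with $|B|=b$ and $j\notin B$.

**Most sums are balanced.** Fix $A=B\cup\{j\}$, so that $j$ is uniform in $A$. The equation makes $Z=h_A(y)$ a function of $y_{[M]\setminus A}$. Given $Z=\zeta$, the vector $y_A$ is uniform among the points of $V^A$ with sum $\zeta$. Thus $\mathbb P[y_j=v\mid Z=\zeta]$ is proportional to $\mu_B(\zeta-h_j(v))$.

If $\zeta$ is unbalanced, the largest and smallest of these probabilities differ by at least $1/(2LN)$. Pinsker's inequality then gives $\ln N-H(y_j\mid Z=\zeta)\ge1/(8L^2N^2)$. By (2),

$$\mathbb P\big[h_B(y)+h_j(y_j)\text{ is unbalanced}\big]\le 8L^2N^2\frac{\theta M}{b+1}\le16L^3N^2\theta. \tag{3}$$

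**The component is nearly independent of the block.** Now fix $B$, and apply (2) with $A=[M]\setminus B$ and $Z=y_B$. The average of $\ln N-H(y_j\mid y_B)$ over $j\notin B$ is at most $2\theta$. By Pinsker's inequality, replacing $y_j$ with an independent uniform element of $V$ changes the law of $(j,B,y_B,y_j)$ by at most $\sqrt\theta$ in total variation. It follows that $\mathbb P[y_j=v_0]\ge1/N-\sqrt\theta$. With (3), it also follows that for each fixed $v\in V$,

$$\mathbb P\big[h_B(y)+h_j(v)\text{ is unbalanced}\big]\le N\big(16L^3N^2\theta+\sqrt\theta\big). \tag{4}$$

**Counting.** Independently of $y$, draw a uniform index $j$ and uniform disjoint blocks $B_1,\dots,B_L\subseteq[M]\setminus\{j\}$ of size $b$. Call $y$ *movable* if $y_j=v_0$ and, for every $i$, the number $h_{B_i}(y)+h_j(v_i')$ is balanced for $(j,B_i)$. By (4), this has probability at least

$$\frac1N-\sqrt\theta-16L^4N^3\theta-LN\sqrt\theta\ \ge\ \frac1{2N}.$$

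Fix $j$ and the blocks. Partition the solutions with $y_j=v_0$ into *cells*, according to the sums $\zeta_i=h_{B_i}(y)$ and the components outside the blocks. A cell has $\prod_i\mu_{B_i}(\zeta_i)$ points, and either all or none of them are movable.

Map each cell to the set of points with $y_j=v^*$, with block sums $\zeta_i+h_j(v_i')-h_j(v_i)$, and with the same remaining components. By linearity, these points belong to $Y^*$. Distinct cells have disjoint images. By balance, the image of a movable cell has at least $(1-\frac1{2L})^L\ge\frac12$ times its size.

Averaging over $j$ and the blocks, the number of points of $Y^*$ with $y_j=v^*$ has mean at least $|Y|/(4N)$. This mean is $|Y^*|/M$. □

We can now prove the main result. It covers in particular every constant rational spread $\sigma>0$.

**Theorem 1.** Fix rationals $\eta\in(0,1)$ and $\sigma_0>0$. Let the spread $\sigma=\sigma(k)$ be rational, computable in time polynomial in $k$, and such that $\sigma_0\le\sigma\le(1-\eta)\ln k$ for all large $k$. Then it is $\Sigma_2^p$-hard to distinguish

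$$\operatorname{opt}(k)\le k^{-\eta/5}\qquad\text{from}\qquad\operatorname{opt}(k+k^{1-\eta})\ge1-k^{-\eta/5},$$

even for $\{0,1\}$-valued networks with $f(x)=1$ and $d=3k$.

*Proof.* **Parameters.** Given $\Phi$, take the sets $V_a$ of Lemma 3, with $q$ larger than a constant depending on $\eta$, $\sigma_0$ and the function $\sigma$. Put

$$\theta=(8nN)^{-4},\qquad Q=\nu+5\rho/\theta,\qquad k=Q^{\lceil3/\eta\rceil},\qquad s=\lceil k^{1-\eta/2}\rceil .$$

This fixes $\lambda=e^{-\sigma(k)}$. Choose an integer $t$ with $\lambda s\le t\le2\lambda s$. Then $t\ge k^{\eta/2}\ge\nu+2$. Put

$$M=5t/\theta,\qquad \omega=\nu+M\rho,\qquad W=N^M\lambda^{\omega}.$$

Since $\rho\ge N$, we have $W\le(Ne^{-\sigma_0N})^M\le1$. Choose a positive integer $m$ with

$$e^t\le W(1+\lambda)^m\le4e^t. \tag{5}$$

Both $t$ and $m$ can be found in polynomial time by approximate evaluation. From $\omega\le Qt$, $t/\lambda\le2s$ and $\ln(1+\lambda)\ge\lambda/2$, we obtain $2\omega+m=O(Qs\ln k)$. As $k^{\eta/2}\ge Q^{3/2}$, this is less than $k$.

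**The model.** Let $d=3k$ and $x=\mathbf 1$. The first $k-m$ features form the *core*. Call $u$ *good* if its core has the form

$$(a,\ \mathbf 1-a,\ y_1,\dots,y_M,\ 0,\dots,0),\qquad a\in\{0,1\}^\nu,\quad y\in V_a^M. \tag{6}$$

Every good core has Hamming weight $\omega$. For each $a$, the good cores have total mass $W$. Let $f=1$ if $u$ is good or $u=0$, and let $f=0$ otherwise. A circuit for $f$ can be built in polynomial time.

**Suppose that $\Phi$ is true.** Let $a$ be a witness, and let $S$ consist of the core and $m$ other features. Choose $i$ with $\binom mi\lambda^i\ge(1+\lambda)^m/(m+1)$. Let $\Lambda\subseteq\mathbb R^S$ be spanned by the vertices that have a core (6) with this $a$, and exactly $i$ ones among the other $m$ features.

Take a vertex of $\Lambda$, write it as a combination of these generators, and let $\kappa$ be the sum of the coefficients. Its first $2\nu$ entries are $\kappa(a,\mathbf 1-a)$, so $\kappa\in\{0,1\}$. Its Hamming weight is $\kappa(\omega+i)$, so it is zero if $\kappa=0$. If $\kappa=1$, each component $y_j$ lies in $\operatorname{aff}(V_a)$, hence in $V_a$, and the vertex is a generator.

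In particular, $\mathbf 1\notin\Lambda$. Lemma 1 gives a $k$-sparse explanation whose section, restricted to $S$, consists of zero and the generators. Zero has mass $1$. The generators are good and have total mass at least $e^t/(m+1)$, by (5). Hence

$$\operatorname{opt}(k)\le(m+1)e^{-t}\le k^{-\eta/5}.$$

**Suppose that $\Phi$ is false.** Let $w$ have support $S$ with $|S|\le k+s$. The features outside $S$ are independent of $E_w$, and there are at least $k$ of them. Therefore

$$\mathbb P[u=0\mid E_w]\le(1+\lambda)^{-k}\le e^{-t/4}.$$

It remains to bound the conditional probability that $u$ is good.

First assume that $S$ omits at least $s$ core features. Select $s$ of them and condition on all other features. For the core to have Hamming weight $\omega$, the selected features must have one prescribed sum. This sum is binomial with variance $s\lambda/(1+\lambda)^2\ge t/8$. So $u$ is good with probability $O(t^{-1/2})$.

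Otherwise, the set $T$ of features of $S$ outside the core has size at most $m+2s$. Restrict all vertices to the core and $T$. The conditional law is then proportional to mass on the section. The section has total mass at least $1$, because it contains zero.

For $a\in\{0,1\}^\nu$ and $\tau\in\{0,1\}^T$, let $Y_{a,\tau}$ be the set of $y\in V_a^M$ for which the core (6), followed by $\tau$, lies in the section. Call $(a,\tau)$ *light* if $|Y_{a,\tau}|<e^{-\theta M}N^M$, and *heavy* otherwise. By (5), the good vertices from light pairs have total mass at most

$$2^\nu e^{-\theta M}\,W(1+\lambda)^{m+2s}\le2^{\nu+2}e^{-5t}e^{t}e^{2t}\le e^{-t}.$$

Now let $(a,\tau)$ be heavy. Since $a$ is not a witness, there is a vertex $v^*\notin V_a$ of the form (1). It has Hamming weight $\rho$, being an affine combination of $V_a$. Apply Lemma 4 with $L=n$. The section contains at least $M|Y_{a,\tau}|/(4N)$ vertices that have the same $a$ and $\tau$, have the same mass as those from $Y_{a,\tau}$, and are not good. Different pairs $(a,\tau)$ give different vertices. So the good vertices from heavy pairs have conditional probability at most $4N/M\le1/t$.

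In both cases, $\mathsf P(w)\ge1-O(t^{-1/2})\ge1-k^{-\eta/5}$. As $s\ge k^{1-\eta}$, the theorem follows. □

**Corollary 1.** For a spread as in Theorem 1 and any fixed $\delta<1$, no oracle explainer has slack $k^{1-\eta}$ at accuracy $\delta$, unless the polynomial hierarchy collapses to its third level.

*Proof.* Run the explainer on an instance from Theorem 1, and reject if its output $w$ exceeds the allowed sparsity. Otherwise, estimate $\mathsf P(w)=\mathbb P[f=0,E_w]/\mathbb P[E_w]$ as follows. Round $\lambda/(1+\lambda)$ to polynomially many bits, so that every point probability changes by a factor $1\pm2^{-d}$. Numerator and denominator become acceptance probabilities of circuits. Theorem 5 of Appendix A estimates their ratio to any inverse-polynomial accuracy.

If $\Phi$ is true, then $\mathsf P(w)\le\delta+o(1)$ with probability at least $2/3$. If it is false, every admissible output has $\mathsf P(w)\ge1-o(1)$. Repeating a constant number of times gives $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$, and Theorem 6 applies. □

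## 6 DEALING WITH THE UNIFORM DISTRIBUTION

When $\sigma=0$, vertices far from $x$ have the same mass as $x$, and a few of them already outweigh it. We therefore use a single copy of $V_a$, together with the fact that *every* $R$ of its points hide a vertex.

**Theorem 2.** Let $\sigma=0$. Given a $\{0,1\}$-valued network with $f(x)=1$, a budget $k$ and an accuracy $\delta\ge1/d$, it is $\Sigma_2^p$-hard to distinguish

$$\operatorname{opt}(k)\le\delta\qquad\text{from}\qquad\operatorname{opt}\big(k+\tfrac1{13}\log_2(1/\delta)\big)\ge3\delta .$$

Consequently, no oracle explainer has slack $\frac1{13}\log_2(1/\delta)$ at every accuracy $\delta$, unless the polynomial hierarchy collapses to its third level.

*Proof.* Take the sets $V_a$ of Lemma 3. Put $\delta=2/N$ and $s=\lfloor\frac1{13}\log_2(1/\delta)\rfloor$. The features consist of a core $C$ of size $2\rho$ and, for each $i\in[\nu]$, two blocks $B_{i,0}$ and $B_{i,1}$ of size $N+s$. A block is *full* if $u$ is identically $1$ on it.

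Call $u$ *good* if, for some $a$, the full blocks are exactly $B_{1,a_1},\dots,B_{\nu,a_\nu}$ and $u_C\in V_a$. Let $x=\mathbf 1$. Let $f=1$ if $u$ is good or zero, and let $f=0$ otherwise. Put $S_a=C\cup\bigcup_iB_{i,a_i}$ and $k=|S_a|$.

**Suppose that $a$ is a witness.** Let $\Lambda\subseteq\mathbb R^{S_a}$ be spanned by the $N$ vectors $(v,\mathbf 1)$ with $v\in V_a$. As in Theorem 1, a vertex of $\Lambda$ has coefficient sum $0$ or $1$, and is accordingly zero or a generator. A random completion of a generator is good unless another block is full. By Lemma 1,

$$\operatorname{opt}(k)\le\frac1{N+1}+\nu2^{-N}\le\delta .$$

**Suppose that $\Phi$ is false.** Let $w$ have support $S$ with $|S|\le k+s$. At least $N$ features lie outside $S$, so $\mathbb P[u=0\mid E_w]\le2^{-N}$. We claim that, given $E_w$, the vertex $u$ fails to be good with probability at least $1/(2^{s+2}R)$.

If $S$ omits a core feature, flipping that feature preserves $E_w$ and changes $|u_C|$. The probability is then at least $1/2$. If $S$ omits a feature from both $B_{i,0}$ and $B_{i,1}$ for some $i$, then neither block is full with probability at least $1/4$.

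In the remaining case, $S=S_a\cup T$ for some $a$ and some set $T$ of at most $s$ further features. Restrict the section to $S$, where the conditional law is uniform. Call a vertex of the section a *candidate* if it has the form $(v,\mathbf 1,\tau)$ with $v\in V_a$ and $\tau\in\{0,1\}^T$. Each block outside $S_a$ has at least $N$ features outside $S$. So a completion of a non-candidate is good with probability at most $\nu2^{-N}\le1/2$.

Let $Y_\tau$ be the set of $v$ for which $(v,\mathbf 1,\tau)$ is a candidate, and choose $\tau$ to maximize $|Y_\tau|$. There are at most $2^s|Y_\tau|$ candidates. Take $\lfloor|Y_\tau|/R\rfloor$ disjoint subsets of $Y_\tau$ of size $R$. Each has a vertex $v^*\notin V_a$ in its affine hull, and $(v^*,\mathbf 1,\tau)$ lies in the section. These vertices are distinct, because $V_a$ is linearly independent.

Counting zero as well, the section has at least $|Y_\tau|/R$ non-candidates. They form a fraction at least $1/(1+2^sR)$ of it, which proves the claim.

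Since $2^s\le N^{1/13}$ and $R\le4N^{11/12}$, we obtain, for large $q$,

$$\mathsf P(w)\ge\frac{N^{1/156}}{16N}-2^{-N}\ge3\delta .$$

The consequence for oracle explainers follows as in Corollary 1, by estimating the error of the output to within $\delta/3$. □

## 7 UPPER BOUNDS

The lower bounds are close to the best possible. In the next result, the spread is rational and polynomially bounded. We ignore the exponentially small error caused by sampling with finitely many random bits.

**Theorem 3.** On inputs with $f(x)\ne0$, there are oracle explainers with the following guarantees at accuracy $\delta$.

1. Slack $s$, for any given integer $s\ge1$ with $8s\,e^{\sigma k}\le\delta(1+e^{-\sigma})^s$. This allows $s=(1+o(1))\log_2(1/\delta)$ when $\sigma=0$ and $\delta\to0$, and $s=O(k+\log(1/\delta))$ for constant $\sigma>0$.
2. Slack $0$, if $\sigma\ge\ln k$.

*Proof.* **Part 1.** If $k+s\ge d$, Lemma 1 with $S=[d]$ and $\Lambda=\{0\}$ gives error zero. So assume $k+s<d$. For $|S|=k$ and $y\in\{0,1\}^S$, let $g(S,y)$ be the mean of $|f(z)-f(x)|$ given $u_S=y$. The section of a $k$-sparse explanation is a disjoint union of such subcubes. Hence $\min g\le\operatorname{opt}(k)$.

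Draw $O(d/\delta^2)$ samples, and estimate $g(S,y)$ by overwriting their entries in $S$ with $y$. By Hoeffding's inequality, all of the at most $3^d$ estimates are within $\delta/10$ with probability at least $0.9$. Binary search with the oracle then finds $(S,y)$ with $g(S,y)\le\operatorname{opt}(k)+\delta/4$.

If $y=0$, apply Lemma 1 to $\{0\}\subseteq\mathbb R^S$. Otherwise take a set $T$ of $s$ further features. For $0\le i<s$, put

$$\Lambda_i=\Big\{(\kappa y,\tau):\ \kappa\in\mathbb R,\ \tau\in\mathbb R^T,\ \sum_j\tau_j=\kappa i\Big\}.$$

Its vertices are zero and the points $(y,\tau)$ with $|\tau|=i$. Lemma 1 gives a corresponding explanation $w^{(i)}$.

For $0\le i\le s$, let $W_i=\binom si\lambda^{|y|+i}$, and let $g_i$ be the mean loss given $u_S=y$ and $|u_T|=i$. The loss is at most $2$, so $\mathsf P(w^{(i)})\le(2+W_ig_i)/(1+W_i)$. Put $W=\sum_{i\le s}W_i\ge\lambda^k(1+\lambda)^s$. Since $W_s\le1\le s$,

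$$\min_{i<s}\mathsf P(w^{(i)})\le\frac{2s+\sum_{i<s}W_ig_i}{s+\sum_{i<s}W_i}\le g(S,y)+\frac{2s}W\le\operatorname{opt}(k)+\frac\delta2 .$$

Each of these sections can be sampled directly. Estimate their errors to within $\delta/4$ and return the best.

**Part 2.** On its support, the section of a $k$-sparse explanation consists of the vertices in the span of at most $k$ vertices. This span excludes $\mathbf 1$, because $f(x)\ne0$. By Lemma 1, it suffices to search among $2^{O(d+k^2)}$ explanations with short descriptions.

Each of their sections has probability at least $(1+\lambda)^{-k}\ge1/e$. Thus $O((d+k^2)/\delta^2)$ samples estimate all their errors to within $\delta/3$ with probability at least $0.9$. The oracle finds an explanation whose estimate is within $\delta/3$ of the minimum. □

Restricting the first step of Part 1 to $y=0$ gives the standard algorithm for subset explanations, which has slack $0$ at every spread. The obstacle in Theorems 1 and 2 therefore comes from conditioning on a hyperplane.

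## 8 CONCLUSIONS

For subset explanations, sampling leaves a search problem that an $\mathsf{NP}$ oracle can solve. For linear explanations of neural networks, approximation remains $\Sigma_2^p$-hard. Unless the polynomial hierarchy collapses, a solver-based explainer that competes with the optimal precision needs $k^{1-o(1)}$ extra features at constant positive spread, and $\Omega(\log(1/\delta))$ at spread zero. Theorem 3 shows that, under the same assumption, neither the exponent of $k$, nor the logarithmic order, nor the leading constant in the range $\sigma\le(1-\eta)\ln k$ can be improved.

These are worst-case statements with growing $k$. They do not conflict with guarantees relative to the optimal fidelity, or with good performance at small budgets. Two questions remain open: whether $\Omega(k)$ extra features are necessary at constant spread, and which constant between $1/13$ and $1$ is correct for the uniform distribution.

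## A ADDITIONAL THEORETICAL BACKGROUND

The first result is the gap that underlies the $n^{1-\varepsilon}$ inapproximability of the chromatic number.

**Theorem 4** ([Feige and Kilian, 1998, Zuckerman, 2007])**.** For every $\varepsilon>0$, there is a deterministic polynomial-time map from Boolean formulas to graphs $G$ on $n_0\ge2$ nodes with the following properties. If the formula is satisfiable, then $\chi(G)\le n_0^\varepsilon$. If it is unsatisfiable, then $\alpha(G)\le n_0^\varepsilon$.

**Theorem 5** ([Stockmeyer, 1985])**.** A randomized algorithm with an $\mathsf{NP}$ oracle estimates the number of satisfying assignments of a Boolean circuit within a factor $1\pm\gamma$, with failure probability at most $\beta$, in time polynomial in the circuit size, $1/\gamma$ and $\log(1/\beta)$.

The last result is the implication $\mathsf{NP}\subseteq\mathsf{BPP}\Rightarrow\mathsf{PH}=\mathsf{BPP}$, relativized to an $\mathsf{NP}$ oracle.

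**Theorem 6** ([Zachos, 1988])**.** If $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$, then $\mathsf{PH}=\mathsf{BPP}^{\mathsf{NP}}\subseteq\Sigma_3^p$.
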